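\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cL}{\mathcal L}
\newcommand{\cW}{\mathcal W}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\stm}[1]{\medskip\noindent{\sc #1:}}
\newcommand{\prf}[1]{\smallskip\noindent{\it #1:}}
\newcommand{\hd}[1]{\bigskip\noindent{\bf #1}}
\begin{document}

\noindent
{\large\bf A change-of-clock theorem for average costs in semi-Markov control
processes and games without ergodicity}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\noindent{\bf Abstract:}
We compare the ratio-average and time-average criteria for fully observed
semi-Markov control processes and zero-sum games on Borel spaces. The holding
times are uniformly integrable, have means bounded away from zero, and are
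conditionally independent of the next state. The costs are bounded, or
dominated by a weight satisfying a drift inequality. Limit values are taken
uniformly in the initial state, relative to this weight. No ergodicity,
compactness or continuity is assumed. We prove that the ratio-average limit
value exists for all costs if and only if the time-average limit value does.
In that case, if one criterion admits nearly optimal policies independent of
the horizon for all costs, so does the other. The two values may differ and
depend on the state, but they solve the same equation, whose unknown is a
number for the first criterion and a function for the second. If, for a single
cost, either limit value exists and is constant, then both exist, they are
equal, and the same policies attain them.

\bigskip
\noindent{\bf Key Words:} Semi-Markov control models, zero-sum games, Borel
state space, multichain models, Tauberian theorem, uniform value.

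\section{The model}

The long-run cost of a semi-Markov system can be measured on two clocks. The
{\it ratio-average} criterion stops the system after $n$ jumps and divides the
expected cost by the expected elapsed time. The {\it time-average} criterion
stops it at a fixed time $t$ and divides the expected cost by $t$. The first is
essentially a discrete-time problem, while the second is usually the one of
interest.

Ja\'skiewicz \cite{j04} linked the two criteria, under geometric ergodicity,
through a common optimality equation with a constant gain. Without ergodicity
the two optimal costs can depend on the initial state and differ from each
other, and the optimality equation need not have a solution. Our aim is to show
that an exact link survives in this generality. We work with zero-sum games,
which include control processes. Earlier work is discussed at the end of the
section.

Throughout, {\it measurable} means universally measurable; see \cite{bs}.

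Let $X$, $A_1$, $A_2$ be Borel spaces. In state $x\in X$, player $i$ has a
nonempty action set $A_i(x)\subset A_i$, and the graph of $A_i(\cdot)$ is Borel.
We write $a=(a^1,a^2)$ and
$$K:=\{(x,a):\ a^1\in A_1(x),\ a^2\in A_2(x)\}.$$
At the $n$th decision epoch $T_n$, where $T_0=0$, the players observe the
history
$$h_n=(x_0,a_0,T_1,\ldots,x_{n-1},a_{n-1},T_n,x_n)$$
and independently choose the components of $a_n$. Given $(h_n,a_n)$, the holding
time $T_{n+1}-T_n$ and the next state $x_{n+1}$ are independent, as in
\cite{j04}. Their laws are given by Borel kernels $G(\cdot|x_n,a_n)$ and
$q(\cdot|x_n,a_n)$. The mean of $G(\cdot|x,a)$ is denoted by $\tau(x,a)$.

A {\it policy} is a sequence of measurable stochastic kernels selecting
admissible actions given the history. Player 1 minimizes and uses policies
$\pi$. Player 2 maximizes and uses policies $\gamma$. The expectation induced by
$\pi,\gamma$ and $x_0=x$ is $E_x^{\pi\gamma}$. The model is a {\it control
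process} if player 2 has only one action.

The following assumptions are in force throughout.

\medskip
\noindent{\bf B} Bounded means: there are constants with
$0<b\le\tau(x,a)\le B$ on $K$.

\smallskip
\noindent{\bf UI} Uniform integrability:
$$\chi(M):=\sup_{(x,a)\in K}\int_{(M,\infty)}s\,G(ds|x,a)\to0
\quad\mbox{as } M\to\infty.$$

\noindent{\bf D} Drift: for a Borel function $V:X\to[1,\infty)$ and constants
$\lambda\in(0,1)$, $\eta>0$,
$$\int_XV(y)\,q(dy|x,a)\le\lambda V(x)+\eta\quad\mbox{on }K.$$

A {\it cost} is a measurable function $c$ on $K$ such that $|c(x,a)|/V(x)$ is
bounded. Condition ({\bf D}) serves only to admit unbounded costs. Every model
satisfies it with $V\equiv1$, so for bounded costs nothing is assumed about $q$.

Let $N(t):=\sup\{n:T_n\le t\}$. We consider three finite-horizon averages:
$$J_n(x,\pi,\gamma;c):=
\frac{E_x^{\pi\gamma}\sum_{k<n}c(x_k,a_k)}{E_x^{\pi\gamma}T_n},\qquad
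j_t(x,\pi,\gamma;c):=\frac1tE_x^{\pi\gamma}\sum_{k\le N(t)}c(x_k,a_k),$$
$$l_n(x,\pi,\gamma;c):=\frac1nE_x^{\pi\gamma}\sum_{k<n}c(x_k,a_k).$$
They are finite by Lemmas 1 and 2 below. The last one belongs to the
{\it embedded model}, which has the same states, actions and transition law but
runs in discrete time. Put
$$J(x,\pi;c):=\limsup_{n\to\infty}\sup_\gamma J_n(x,\pi,\gamma;c),$$
and define $j(x,\pi;c)$ and $l(x,\pi;c)$ in the same way. For a control process,
$J$ and $j$ are the two criteria of \cite{j04}.

\stm{Definition} A family of payoffs $f_t(x,\pi,\gamma)$ has the {\it limit
value} $w$, a measurable function on $X$, if for every $\varepsilon>0$ and all
large $t$ there are policies $\pi^t,\gamma^t$ such that
$$f_t(x,\pi^t,\gamma)\le w(x)+\varepsilon V(x),\qquad
f_t(x,\pi,\gamma^t)\ge w(x)-\varepsilon V(x)$$
for all $x,\pi,\gamma$. The limit value is a {\it uniform value at} $x$ if for
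every $\varepsilon>0$ there are policies $\pi^*,\gamma^*$, independent of $t$,
such that
$$\limsup_t\sup_\gamma f_t(x,\pi^*,\gamma)\le w(x)+\varepsilon,\qquad
\liminf_t\inf_\pi f_t(x,\pi,\gamma^*)\ge w(x)-\varepsilon.$$

\medskip
The limit values of $J_n$, $j_t$ and $l_n$ are denoted by $\cR c$, $\cT c$ and
$\cL c$, respectively. A formula such as $\cT c=w$ includes the assertion that
the limit value exists. Playing the policies in the definition against each
other shows that a limit value is unique and is monotone in the payoffs.

For a control process with a Borel cost, standard selection theorems \cite{bs}
show that $\cT c=w$ just means $\inf_\pi j_t\to w$ in the norm
$\sup_x|u(x)|/V(x)$. It is a uniform value at $x$ exactly when
$\inf_\pi j(x,\pi;c)=w(x)$. The same applies to $\cR$ and $\cL$.

\medskip
For countable state spaces, the two criteria were compared under recurrence
conditions by Ross \cite{ross} and Sch\"al \cite{schal}. Ja\'skiewicz treated
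geometrically ergodic control processes \cite{j04} and games \cite{j09} on Borel
spaces, where the value is constant. Finite multichain control processes are
also well understood: see Denardo and Fox \cite{df} for their optimality
equations and Feinberg \cite{fein} for both criteria. Schweitzer's
transformation \cite{schw} reduces them to discrete time by changing the
transition law. Our reduction changes only the cost. It therefore preserves the
structural properties of $q$ on which existence theorems for non-ergodic models
rest.

The results closest in method are the Tauberian theorems of Lehrer and Sorin
\cite{ls}, Ziliotto \cite{z16,z18} and Khlopin \cite{kh}, and the work on
uncertain or varying durations in \cite{ns,sv}. These need no ergodicity, but
the weights of the stages do not depend on the play. Here the players control
the clock, and a change of clock changes the value. We know of no earlier
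theorem that relates nonconstant ratio-average and time-average values on
general state spaces.

\section{Main results}

The first theorem concerns a single cost. A function on $X$ is also regarded as
a function on $K$.

\stm{Theorem 1} Assume ({\bf B}, {\bf UI}, {\bf D}). Let $c$ be a cost, $w$ a
bounded measurable function on $X$, and $\kappa>0$. Put
$\hat c:=c+(\kappa-\tau)w$.

(a) $\cT c=w$ if and only if $\cL\hat c=\kappa w$.

(b) Suppose that $\cT c=w$ and that the model is a control process. Then, for
each $x$ and each sequence of policies $\pi^m$,
$$j(x,\pi^m;c)\to w(x)\quad\mbox{if and only if}\quad
l(x,\pi^m;\hat c)\to\kappa w(x).$$

\medskip
The second theorem transfers existence, with no candidate $w$ given in advance.
Let $\cW$ be a uniformly closed linear space of bounded measurable functions on
$X$ that contains the constants and the maximum of any two of its elements. Let
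$\cC$ be a linear space of costs that contains $w$ and $\tau w$ for all
$w\in\cW$. One may take all bounded measurable functions and all costs. If
$\tau$ is continuous, one may take the bounded continuous ones.

\stm{Theorem 2} Assume ({\bf B}, {\bf UI}, {\bf D}), and let $\cW,\cC$ be as
above. The following conditions are equivalent:

(i) $\cR c$ exists and belongs to $\cW$ for every $c\in\cC$;

(ii) $\cT c$ exists and belongs to $\cW$ for every $c\in\cC$;

(iii) $\cL c$ exists and belongs to $\cW$ for every $c\in\cC$.

\noindent If they hold, then so do the following statements.

(a) For $c\in\cC$, consider the equation
\begin{equation}\label{main}
w=B^{-1}\cL\big(c+(B-\tau)w\big).
\end{equation}
The time-average value $\cT c$ is the unique {\it function} $w\in\cW$ satisfying
(\ref{main}) at all states. The ratio-average value $\cR c(x)$ is the unique
{\it constant} $w$ satisfying (\ref{main}) at the state $x$. The right side of
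(\ref{main}) is a contraction of $\cW$ with modulus at most $1-b/B$.

(b) Fix $x$. If one of $\cR c$, $\cT c$, $\cL c$ is a uniform value at $x$ for
every $c\in\cC$, then so are the other two.

(c) For $c\in\cC$, $\inf_X\cR c=\inf_X\cT c$ and $\sup_X\cR c=\sup_X\cT c$.

\stm{Corollary 1} Assume ({\bf B}, {\bf UI}, {\bf D}). Let $c$ be a cost and $g$
a number. Then $\cR c\equiv g$ if and only if $\cT c\equiv g$. In that case, for
all $x$ and $\pi$,
$$0\le\frac bB\big(J(x,\pi;c)-g\big)\le j(x,\pi;c)-g
\le\frac Bb\big(J(x,\pi;c)-g\big).$$

Theorem 2 turns existence theorems in discrete time into existence theorems for
both semi-Markov criteria. Here are three instances.

\stm{Corollary 2} Assume ({\bf B}, {\bf UI}), take $V\equiv1$, and let $c$ and
$\tau$ be continuous. Then $\cR c$ and $\cT c$ exist, are continuous, and are
given by (\ref{main}) in each of the following cases.

(a) The model is a control process with compact metric state and action spaces
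and a constant action set. The kernel $q$ is weakly continuous, and each map
$x\mapsto q(\cdot|x,a)$ is $1$-Lipschitz for the Kantorovich--Rubinstein
distance.

(b) The state space is finite. Either the action sets are finite, or all states
but one are absorbing and offer no choice, while the remaining state has compact
metric action sets on which $q$ is continuous.

(c) The functions $c,\tau$ depend only on the state, and the embedded model is a
standard gambling game with at least one strongly acyclic house
\cite[Definitions 2.9 and 3.1]{lr}. An example is the splitting game: $X$ is a
product of two simplices, and each player moves his own coordinate by a
mean-preserving spread of his choice.

\noindent In cases (a) and (b), both limit values are uniform values at every
state.

\medskip
The heart of the proof is Lemma 4. As in the Tauberian arguments of
\cite{z16,kh}, we join short initial pieces of long-horizon problems. The new
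difficulty is that the value moves during a piece, and the two clocks weigh this
movement differently. We restart whenever it has moved appreciably, and bound
the number of restarts by a quadratic variation. Restarts triggered by the value
are also used for recursive games in \cite{lv}. The remarks after the proof show
the role of the hypotheses.

\hd{1. Clocks and the drift inequality.}
A {\it clock} is a measurable function $\theta$ on $K$ that is positive, bounded
and bounded away from zero. By $b_0,B_0$ we denote common positive bounds for
the clocks under consideration. We write $E$ for $E_x^{\pi\gamma}$ and
abbreviate $c_k=c(x_k,a_k)$, $V_k=V(x_k)$, and so on. Stopping times refer to
the $\sigma$-algebras $\cF_n$ of events determined by $h_n$. The letter $C$
denotes constants, which may change from line to line but never depend on the
initial state, the policies or the horizon.

For a clock $\theta$ put
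$$S_n:=\sum_{k<n}\theta_k,\qquad \nu(t):=\min\{n:S_n>t\},\qquad
U^\theta_t(x,\pi,\gamma;c):=E\sum_{k<\nu(t)}c_k.$$
Thus $\nu(t)$ is a stopping time bounded by $t/b_0+1$. For a second clock
$\theta'$ we write $S'_n$ and $\nu'(t)$. Let $\cL_\theta c$ be the limit value of
$U_t^\theta/t$, and put
$$\bar U^\theta(x,\pi;c):=\limsup_{t\to\infty}\,
t^{-1}\sup_\gamma U^\theta_t(x,\pi,\gamma;c).$$
Rescaling time, and using $t<S_{\nu(t)}\le t+B_0$, we get for $\delta>0$ and
real $g$
\begin{equation}\label{scale}
\cL_{\delta\theta}(\delta c)=\cL_\theta c,\qquad
\cL_\theta(\delta c+g\theta)=\delta\cL_\theta c+g.
\end{equation}
In each identity, one side exists if and only if the other does.

\stm{Lemma 1} For every clock $\theta$, all $n\ge0$ and all $0\le s\le t$:

(a) $EV_n\le\lambda^nV(x)+\eta/(1-\lambda)\le CV(x)$;

(b) $E\sum_kV_k1_{[s\le S_k\le t]}\le C(t-s+1)V(x)$;

(c) $EV_{\nu(t)}\le CV(x)$.

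\prf{Proof} Iterating ({\bf D}) gives (a). For (b), choose $\alpha>0$ with
$\lambda e^{\alpha B_0}<1$ and put
$$Y:=E\sum_kV_ke^{\alpha(S_k-t)}1_{[S_k\le t]}.$$
This is finite by (a). Since $S_{k+1}$ is determined by $(h_k,a_k)$, we can apply
({\bf D}) to every term but the first. The points $S_k$ are at least $b_0$ apart,
so
$$Y\le V(x)+\lambda e^{\alpha B_0}Y+
\frac{\eta e^{\alpha B_0}}{1-e^{-\alpha b_0}}.$$
Hence $Y\le CV(x)$. This proves (b) when $t-s\le1$, and the general case follows
by subdividing $[s,t]$. Part (c) follows from (b) on the interval $[t,t+B_0]$.
$\Box$

\medskip
By (a), the functions $\cL_\theta c$ and $\cR c$ are bounded whenever they exist.
Also, $U^1_t/t$ differs from $l_{\lfloor t\rfloor+1}$ by at most $CV(x)/t$, so
$\cL_1=\cL$ and $\bar U^1=l$. The next lemma removes the randomness of the
holding times.

\stm{Lemma 2} For every cost $c$,
$$\lim_{t\to\infty}\ \sup_{x,\pi,\gamma}\frac{1}{V(x)}
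\Big|j_t(x,\pi,\gamma;c)-\frac1tU^\tau_t(x,\pi,\gamma;c)\Big|=0.$$
Consequently $\cT=\cL_\tau$ and $j=\bar U^\tau$, and the two notions of uniform
value agree.

\prf{Proof} Take $\theta=\tau$. It is enough to prove that
\begin{equation}\label{ind}
\sum_nE\,V_n\big|1_{[T_n\le t]}-1_{[S_n\le t]}\big|=o(t)V(x)
\end{equation}
uniformly in $x,\pi,\gamma$.

Choose $M$ with $\chi(M)\le b/2$. From
$1-e^{-s}\ge(1-e^{-M})\min(s,M)/M$ we obtain a constant $\beta\in(0,1)$ with
$\int e^{-s}G(ds|x,a)\le\beta$ on $K$. Conditional independence and ({\bf D})
give
$$E\,V_{n+1}e^{-T_{n+1}}\le\beta\big(\lambda E\,V_ne^{-T_n}+\eta\beta^n\big).$$
Therefore $E\,V_n1_{[T_n\le t]}\le Ce^t\beta^nV(x)$. Fix $m\ge1/b$ with
$e\beta^m\le1$. The terms of (\ref{ind}) with $n>mt$ then sum to at most $CV(x)$.

Put $Y_n:=\min(1,|T_n-S_n|/t)$. The increments of $T_n-S_n$ are martingale
differences. Truncating the holding times at any level $M$ yields
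$$E|T_n-S_n|\le M\sqrt n+2n\chi(M).$$
Hence $EY_n\le d(t)$ for $n\le mt$, where $d(t)\to0$ and $d$ does not depend on
$x,\pi,\gamma$. Moreover, $Y_{n+1}\le Y_n+|T_{n+1}-T_n-\tau_n|/t$. Using
conditional independence again,
$$E\,V_{n+1}Y_{n+1}\le\lambda E\,V_nY_n+\eta d(t)+
\frac{2B}{t}E(\lambda V_n+\eta).$$
Thus $E\,V_nY_n\le C(d(t)+1/t)V(x)$ for $n\le mt$.

Let $\delta\in(0,1)$. If the two indicators in (\ref{ind}) differ, then
$|S_n-t|\le\delta t$ or $Y_n\ge\delta$. By Lemma 1(b), for $t\ge1$ the sum in
(\ref{ind}) is at most
$$C\big(1+\delta t+(t\,d(t)+1)/\delta\big)V(x).$$
Divide by $t$, let $t\to\infty$, and then let $\delta\to0$. $\Box$

\hd{2. Changing the clock.}
Suppose that $\cL_\theta c=w$. Then there are policies $\pi^u,\gamma^u$, $u\ge0$,
and a nondecreasing function $\omega\ge0$ with $\omega(u)/u\to0$, such that for
all $u,x,\pi,\gamma$
\begin{equation}\label{guar}
\begin{split}
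U^\theta_u(x,\pi^u,\gamma;c)&\le uw(x)+\omega(u)V(x),\\
U^\theta_u(x,\pi,\gamma^u;c)&\ge uw(x)-\omega(u)V(x).
\end{split}
\end{equation}
We choose these policies to depend only on $\lfloor u\rfloor$. By Lemma 1(b),
this rounding, and the use of arbitrary policies for small $u$, cost at most
$CV(x)$. Only countably many policies are then involved, so the concatenations
below are measurable.

\stm{Lemma 3} Let $\cL_\theta c=w$, and let $\sigma$ be a stopping time with
$S_\sigma\le u$. Then for all $x,\pi,\gamma$,
$$E\Big[\sum_{k<\sigma}c_k+(u-S_\sigma)w_\sigma\Big]\le
\sup_{\gamma'}U^\theta_u(x,\pi,\gamma';c)+\omega(u)EV_\sigma.$$

\prf{Proof} Let $\gamma'$ follow $\gamma$ before stage $\sigma$, and then start
$\gamma^{u-S_\sigma}$ with $x_\sigma$ as the initial state. Given $h_\sigma$, the
continuation of $\pi$ is a policy of player 1. By (\ref{guar}), the conditional
expected cost of the stages $\sigma\le k<\nu(u)$ is at least
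$(u-S_\sigma)w_\sigma-\omega(u)V_\sigma$. Add the earlier costs and take
expectations. $\Box$

\stm{Lemma 4} Let $\theta,\theta'$ be clocks, $r$ a cost, and $w$ a bounded
measurable function on $X$. Then
$$\cL_\theta(r+\theta w)=w\quad\mbox{implies}\quad
\cL_{\theta'}(r+\theta'w)=w.$$

\prf{Proof} We construct the policies of player 1. Those of player 2 are
obtained by exchanging the players and changing the signs of $r$ and $w$. Put
$H:=\sup|w|$, and take $\pi^u$ and $\omega$ from (\ref{guar}) for
$c=r+\theta w$.

Fix $\alpha\in(0,1)$ so small that
$m:=\lceil\alpha^{-3}\rceil\ge2B_0/(\alpha b_0)$, and let
$t\ge\max(mb_0,1/\alpha)$. In this proof the constants $C$ do not depend on
$\alpha$.

\smallskip
\noindent{\it Step 1. The policy.} Define the scheduled times
$$\nu_0:=0,\qquad\nu_i:=\nu'\big((1-\alpha)ti/m\big),\quad i=1,\ldots,m.$$
Put $\sigma_0:=0$. As long as $\sigma_p<\nu_m$, let $\sigma_{p+1}$ be the first
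$k>\sigma_p$ that is a scheduled time or satisfies
\begin{equation}\label{trig}
V_k\le1/\alpha\quad\mbox{and}\quad|w_k-w_{\sigma_p}|>\alpha.
\end{equation}
Let $P$ be the index with $\sigma_P=\nu_m$. Both $P$ and $\nu_m$ are bounded. Set
$$I_p:=\{k:\sigma_p\le k<\sigma_{p+1}\},\qquad u_p:=t-S'_{\sigma_p},\qquad
\Delta_p:=w_{\sigma_{p+1}}-w_{\sigma_p}.$$
During the phase $I_p$, $p<P$, player 1 uses $\pi^{u_p}$, started afresh at
$x_{\sigma_p}$. From stage $\nu_m$ on he plays arbitrarily. Call this policy
$\pi$, and fix any $x$ and $\gamma$.

\smallskip
\noindent{\it Step 2. One phase.} For $p<P$ we have $\alpha t\le u_p\le t$. Each
phase lies between two consecutive scheduled times, so
\begin{equation}\label{len}
|I_p|\le\frac{t}{mb_0}+1\le\frac{2t}{mb_0}.
\end{equation}
Its duration on the clock $\theta$ is therefore at most $\alpha t\le u_p$. We may
thus apply Lemma 3 and (\ref{guar}) conditionally on $h_{\sigma_p}$. On the event
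$[p<P]$ this gives
\begin{equation}\label{phase}
\begin{split}
&E\Big[\sum_{k\in I_p}\big(r_k+\theta_k(w_k-w_{\sigma_{p+1}})\big)
+u_p\Delta_p\,\Big|\,\cF_{\sigma_p}\Big]\\
&\qquad\le\omega(t)\,E\big[V_{\sigma_p}+V_{\sigma_{p+1}}\,\big|\,
\cF_{\sigma_p}\big].
\end{split}
\end{equation}

\smallskip
\noindent{\it Step 3. There are few restarts.} Consider the finite numbers
$$\cE:=\frac{\omega(t)}{t}E\sum_{p<P}(V_{\sigma_p}+V_{\sigma_{p+1}}),\qquad
\cQ:=E\sum_{p<P}\Delta_p^2.$$
By (\ref{trig}), at most $\alpha^{-2}\sum_{p<P}\Delta_p^2$ of the times
$\sigma_p$ are unscheduled, and $V\le1/\alpha$ at each of them. Lemma 1(c) applies
to the scheduled times. Hence
\begin{equation}\label{EQ}
\cE\le\frac{\omega(t)}{t}\big(CmV(x)+2\alpha^{-3}\cQ\big).
\end{equation}
On the other hand, (\ref{phase}) and $u_p\ge\alpha t$ imply, on $[p<P]$,
$$E[\Delta_p|\cF_{\sigma_p}]\le\frac1{\alpha t}
E\Big[C\sum_{k\in I_p}V_k+\omega(t)(V_{\sigma_p}+V_{\sigma_{p+1}})
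\,\Big|\,\cF_{\sigma_p}\Big].$$
We use this in the identity
\begin{equation}\label{sq}
\Delta_p^2=(H-w_{\sigma_{p+1}})^2-(H-w_{\sigma_p})^2+2(H-w_{\sigma_p})\Delta_p,
\end{equation}
in which $0\le H-w_{\sigma_p}\le2H$. Summing over $p<P$ and applying Lemma 1(b),
we obtain
\begin{equation}\label{QE}
\cQ\le C\alpha^{-1}\big(V(x)+\cE\big).
\end{equation}
Together, (\ref{EQ}) and (\ref{QE}) give
$\cE\le C\alpha^{-4}(\omega(t)/t)(V(x)+\cE)$. Since $\omega(t)/t\to0$, there is a
threshold, independent of $x$ and $\gamma$, such that for all larger $t$
\begin{equation}\label{few}
\cE\le\alpha V(x),\qquad\cQ\le C\alpha^{-1}V(x).
\end{equation}

\smallskip
\noindent{\it Step 4. Replacing $\theta$ by $\theta'$.} If $k\in I_p$, then
(\ref{trig}) fails, so $|w_k-w_{\sigma_p}|\le\alpha+2H\alpha V_k$. Also
$|\Delta_p|\le\alpha+\Delta_p^2/\alpha$. By Lemma 1(b), (\ref{len}) and
(\ref{few}),
\begin{equation}\label{osc}
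E\sum_{p<P}\sum_{k\in I_p}|w_k-w_{\sigma_{p+1}}|
\le C\alpha tV(x)+\frac{2t\cQ}{mb_0\alpha}\le C\alpha tV(x).
\end{equation}
Because $u_{p+1}=u_p-\sum_{k\in I_p}\theta'_k$, we have
\begin{align*}
&\sum_{k\in I_p}(r_k+\theta'_kw_k)+u_{p+1}w_{\sigma_{p+1}}-u_pw_{\sigma_p}\\
&\qquad=\sum_{k\in I_p}\big(r_k+\theta'_k(w_k-w_{\sigma_{p+1}})\big)+u_p\Delta_p.
\end{align*}
The right side is the expression estimated in (\ref{phase}), with $\theta'$ in
place of $\theta$. The total effect of this replacement is bounded by $B_0$ times
(\ref{osc}). Summing over $p<P$ and using (\ref{few}), we find
$$E\Big[\sum_{k<\nu_m}(r_k+\theta'_kw_k)+u_Pw_{\nu_m}\Big]
\le tw(x)+C\alpha tV(x).$$
Finally, $|u_P|\le\alpha t+B_0$, and by Lemma 1(b) the stages
$\nu_m\le k<\nu'(t)$ have expected absolute cost at most $C(\alpha t+1)V(x)$.
Therefore
$$U^{\theta'}_t(x,\pi,\gamma;r+\theta'w)\le t\big(w(x)+C\alpha V(x)\big)$$
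for all large $t$, all $x$ and all $\gamma$. Since $\alpha$ can be taken
arbitrarily small, the lemma follows. $\Box$

\medskip
Taking $\theta'=\theta/M$ and using (\ref{scale}), we see that
\begin{equation}\label{allM}
\cL_\theta(r+\theta w)=w\quad\mbox{implies}\quad
\cL_\theta(Mr+\theta w)=w\ \mbox{ for all }M>0.
\end{equation}
This freedom lets us transfer policies that do not depend on the horizon.

\stm{Lemma 5} Let $\cL_\theta(r+\theta w)=w$, and let $\theta'$ be a clock. Put
$\rho:=\sup\theta/\theta'$ and $d:=\sup w-\inf w$. Suppose that, for some $x$,
$\pi$, $M>0$ and $\varepsilon\ge0$,
$$\bar U^\theta(x,\pi;Mr+\theta w)\le w(x)+\varepsilon.$$
Then
$$\bar U^{\theta'}(x,\pi;r+\theta'w)\le
w(x)+\min(\varepsilon,d)+\rho(\varepsilon+d)/M.$$

\prf{Proof} By (\ref{allM}), Lemma 3 applies to the cost $Mr+\theta w$. For every
$\gamma$ and every stopping time $\sigma$ with $S_\sigma\le u$, it gives
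\begin{equation}\label{stop}
\begin{split}
&E\Big[M\sum_{k<\sigma}r_k+\sum_{k<\sigma}\theta_kw_k+(u-S_\sigma)w_\sigma\Big]\\
&\qquad\le u(w(x)+\varepsilon)+o(u)+\omega(u)EV_\sigma.
\end{split}
\end{equation}
Here $o(u)$ does not depend on $\gamma$ or $\sigma$.

First take $\sigma=\nu'(t)$ and $u=\rho(t+B_0)$. The terms containing $w$ on the
left add up to at least $u\inf w$. By Lemma 1(c), uniformly in $\gamma$,
\begin{equation}\label{rpart}
E\sum_{k<\nu'(t)}r_k\le t\rho(\varepsilon+d)/M+o(t).
\end{equation}

Next fix $\gamma$ and a bounded stopping time $\sigma$, divide (\ref{stop}) by
$u$, and let $u\to\infty$. We get $Ew_\sigma\le w(x)+\varepsilon$, and hence
$$Ew_\sigma\le z:=w(x)+\min(\varepsilon,d).$$
Let $n:=\lfloor t/b_0\rfloor+1$, and let $Z_0,\ldots,Z_n$ be the Snell envelope
\cite{nev} of $w_0,\ldots,w_n$:
$$Z_n:=w_n,\qquad Z_k:=\max\big(w_k,E[Z_{k+1}|\cF_k]\big).$$
It is a supermartingale with $Z_k\ge w_k$ and $|Z_k|\le H:=\sup|w|$, and
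$Z_0=\sup_{\sigma\le n}Ew_\sigma\le z$. Identity (\ref{sq}), written for $Z$,
gives $E\sum_{k<n}(Z_{k+1}-Z_k)^2\le4H^2$. Thus
$E\sum_{k<n}|Z_{k+1}-Z_k|\le2H\sqrt n$. Since $\nu'(s)=k+1$ for
$S'_k\le s<S'_{k+1}$, optional sampling yields
\begin{align*}
E\sum_{k<\nu'(t)}\theta'_kw_k
&\le E\sum_{k<\nu'(t)}\theta'_kZ_{k+1}+2B_0H\sqrt n\\
&\le\int_0^tEZ_{\nu'(s)}\,ds+3B_0H\sqrt n\le tz+3B_0H\sqrt n.
\end{align*}
Adding (\ref{rpart}) completes the proof. $\Box$

\hd{3. The proofs of the theorems.}
The ratio criterion is handled by the parametric method of fractional
programming \cite{dink}. Let $\cR_\theta c$ be the limit value of
$$f_n^\theta(c):=\frac{E\sum_{k<n}c_k}{ES_n}.$$
Then $\cR_\tau=\cR$ and $\cR_1=\cL$.

\stm{Lemma 6} Suppose that $F_g:=\cR_\theta(c-g\theta')$ exists and belongs to
$\cW$ for every real $g$. Then $\cR_{\theta'}c$ exists and belongs to $\cW$, and
$\cR_{\theta'}c(x)$ is the unique zero of $g\mapsto F_g(x)$. It is a uniform
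value at $x$ if every $F_g$ is.

\prf{Proof} Put $\rho:=B_0/b_0$. We have
\begin{equation}\label{frac}
f_n^\theta(c-g\theta')=\frac{ES'_n}{ES_n}\big(f_n^{\theta'}(c)-g\big),\qquad
\frac1\rho\le\frac{ES'_n}{ES_n}\le\rho.
\end{equation}
Consequently, for $g<g'$,
\begin{equation}\label{slope}
(g'-g)/\rho\le F_g-F_{g'}\le\rho(g'-g).
\end{equation}
So there is a unique zero $z(x)$, and $|z|\le\rho|F_0|$. Let $\Gamma$ be a finite
grid of mesh $\varepsilon$ covering the range of $z$. The function
$$\max_{g\in\Gamma}\big(g+\rho\min(F_g,0)\big)$$
belongs to $\cW$, and by (\ref{slope}) it lies between $z-\varepsilon$ and $z$.
Hence $z\in\cW$.

Given the initial state $x$, let player 1 select the least $g\in\Gamma$ with
$g\ge z(x)$, so that $F_g(x)\le0$. For all large $n$ he can guarantee
$f_n^\theta(c-g\theta')\le\varepsilon V(x)$. By (\ref{frac}), this guarantees
$$f_n^{\theta'}(c)\le z(x)+\varepsilon+\rho\varepsilon V(x).$$
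The argument for player 2 is symmetric. At a fixed $x$, the same argument applies
to policies independent of $n$. $\Box$

\prf{Proof of Theorem 1} (a) Put $r:=c-\tau w$, so that $\hat c=r+\kappa w$. By
Lemma 2, $\cT c=w$ means $\cL_\tau(r+\tau w)=w$. By (\ref{scale}),
$\cL\hat c=\kappa w$ means $\cL_\kappa(r+\kappa w)=w$. These are equivalent by
Lemma 4.

(b) Let $\theta,\theta'$ be the clocks $\tau,\kappa$ in either order, and put
$$\varepsilon_\theta(\pi):=\bar U^\theta(x,\pi;r+\theta w)-w(x)\ge0.$$
We must show that $\varepsilon_\theta(\pi^m)\to0$ implies
$\varepsilon_{\theta'}(\pi^m)\to0$. Player 2 has only one policy $\gamma$, so
(\ref{allM}) gives
$$\liminf_{t\to\infty}t^{-1}U_t^\theta(x,\pi,\gamma;\delta r+\theta w)\ge w(x)$$
for all $\pi$ and $\delta>0$. By Lemma 1(b) this persists for $\delta=0$. For
$M\ge1$, the identity $Mr+\theta w=M(r+\theta w)-(M-1)\theta w$ now shows that
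$$\bar U^\theta(x,\pi;Mr+\theta w)\le w(x)+M\varepsilon_\theta(\pi).$$
Lemma 5 yields
$\varepsilon_{\theta'}(\pi^m)\le(M+\rho)\varepsilon_\theta(\pi^m)+\rho d/M$. Let
$m\to\infty$, and then $M\to\infty$. $\Box$

\prf{Proof of Theorem 2} Since $1,\tau\in\cC$, Lemma 6 shows that (i) and (iii)
are equivalent.

To compare (ii) and (iii), let $\theta,\theta'$ be the clocks $1,\tau$ in either
order, and suppose that $\cL_\theta$ maps $\cC$ into $\cW$. Choose $\delta>0$ with
$\delta\theta'\le\theta$. For $c\in\cC$ define $\Phi:\cW\to\cW$ by
$$\Phi w:=\cL_\theta\big(\delta c+(\theta-\delta\theta')w\big).$$
Put $\beta:=1-\delta\inf\theta'/\theta\in[0,1)$. The costs corresponding to two
functions $w,\tilde w$ differ by at most $\beta\theta\sup|w-\tilde w|$. By
monotonicity and (\ref{scale}), $\Phi$ is a contraction with modulus at most
$\beta$. Let $w$ be its fixed point and put $r:=c-\theta'w$. Then
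$\cL_\theta(\delta r+\theta w)=w$. By (\ref{allM}) and Lemma 4,
$$\cL_{\theta'}c=\cL_{\theta'}(r+\theta'w)=w\in\cW.$$
In view of Lemma 2, (ii) and (iii) are equivalent.

(a) For $\theta=1$, $\theta'=\tau$ and $\delta=1/B$, the map $\Phi$ is the right
side of (\ref{main}), and $\beta\le1-b/B$. For a constant $w=g$, equation
(\ref{main}) at $x$ reads $\cL(c-g\tau)(x)=0$, so Lemma 6 applies.

(b) Lemma 6 settles the pair $\cR,\cL$. For the pair $\cT,\cL$, keep the notation
above. Every cost $Mr+\theta w$ belongs to $\cC$, and has limit value $w$ on the
clock $\theta$. If these are uniform values at $x$, then for all
$M,\varepsilon>0$ some policy satisfies the hypothesis of Lemma 5. Taking $M$
large and $\varepsilon$ small gives the required policy of player 1 on the clock
$\theta'$. The argument for player 2 is symmetric.

(c) Let $w=\cT c$ and $g=\inf w$. Theorem 1(a) with $\kappa=b$ and $\kappa=B$,
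together with monotonicity, gives
$$b(w-g)\le\cL(c-g\tau)\le B(w-g).$$
Thus $\inf_X\cL(c-g\tau)=0$, and (\ref{slope}) implies $\inf_X\cR c=g$. The
suprema are treated symmetrically. $\Box$

\prf{Proof of Corollary 1} By (\ref{frac}), $\cR c\equiv g$ is equivalent to
$\cL(c-g\tau)\equiv0$. By Theorem 1(a), so is $\cT c\equiv g$. In this case
$\alpha:=l(x,\pi;c-g\tau)\ge0$. Since $bn\le ET_n\le Bn$, the number
$J(x,\pi;c)-g$ lies in $[\alpha/B,\alpha/b]$. Apply Lemma 5 with $w\equiv g$,
$M=1$, and the clocks $1,\tau$ in both orders. It shows that $j(x,\pi;c)-g$ lies
in the same interval. $\Box$

\prf{Proof of Corollary 2} Let $\cW$ consist of the continuous functions on $X$.
Let $\cC$ consist of the continuous costs, depending only on the state in case
(c). We verify condition (iii) of Theorem 2, and the uniform value property of
$\cL$ where it is claimed.

The theorems we cite concern policies that ignore the times $T_k$. A guarantee by
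such a policy also holds against an opponent who observes these times. Indeed,
replace each of the opponent's kernels by the conditional law of his action given
the states and past actions. This leaves the law of the state--action sequence
unchanged. In all three cases, compactness and continuity provide Borel optimal
policies for the $n$-stage problems.

(a) By Venel and Ziliotto \cite[Theorem 3]{vz}, for every continuous cost the
optimal $n$-stage averages converge pointwise. Moreover, from each state some
policy keeps the expected upper limit of the pathwise averages below the limit
plus $\varepsilon$. By Fatou's lemma, this gives the uniform value property. Let
$\psi$ be a concave modulus of continuity common to all $c(\cdot,a)$. Induction on
$n$, using an optimal coupling and Jensen's inequality, shows that the optimal
averages also have modulus $\psi$. Their convergence is therefore uniform.

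(b) These discrete-time games have a uniform value for every continuous cost, by
\cite{mn} and \cite{mnr}, respectively. As $X$ is finite, it is a limit value in
our sense.

(c) By Laraki and Renault \cite[Theorem 3.3 and Remark 2.2]{lr}, the $n$-stage
values converge uniformly to a continuous function for every continuous cost
depending only on the state. $\Box$

\stm{Remark 1} Under the basic and geometric ergodicity assumptions of
\cite{j04}, the optimality equation has a solution $(g,h)$ with $h/V$ bounded,
and a minimizing selector $f^*$. Iterating it gives $\cR c\equiv g=J(x,f^*;c)$.
If ({\bf UI}) holds, Corollary 1 yields
$\inf_\pi j(x,\pi;c)=j(x,f^*;c)=g$, which is the main conclusion of \cite{j04}.

Our ({\bf UI}) is stronger than condition ({\bf I}) as stated in the arXiv
version of that paper. The latter bounds only tail probabilities, and this does
not suffice. Take one state, $c\equiv-1$, and actions
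$a\in\{0,1,1/2,1/3,\ldots\}$. For $a=0$ let the holding time be $1$. For $a>0$ let
it be $1/2$ with probability $1-a$, and $1/2+1/(2a)$ otherwise. All assumptions
stated there hold, $\tau\equiv1$, and $\cR c=-1$. But a sequence of positive
actions with $\sum_ka_k\le\varepsilon$ makes every holding time equal to $1/2$
with probability at least $1-\varepsilon$. Hence $\inf_\pi j(x,\pi;c)=-2$. In
particular, ({\bf UI}) cannot be omitted from Theorem 1 or Corollary 1.

\stm{Remark 2} The two readings of (\ref{main}) give different answers in the
following version of the Big Match. In the initial state $x$, the maximizer
chooses a row and the minimizer a column of
$$\begin{pmatrix}(2,2)^*&(0,1)^*\\(0,2)&(1,1)\end{pmatrix}.$$
The entries are the pairs $(c,\tau)$, and a star means absorption in a state with
the same pair. A discrete-time game of this shape has value $v$ if, after $v$ is
subtracted, the rows have signs $(+,-)$ and $(-,+)$ and some mixture of the
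columns makes both rows zero. Indeed, $v$ then solves the discounted Shapley
equation for every discount factor.

Use Theorem 1 with $\kappa=1$, and with $w$ equal to $1$ and $0$ at the absorbing
states. The corrected cost has rows $(1,0)$ and $(-w(x),1)$. This leads to
$w(x)^2+2w(x)=1$, so $\cT c(x)=\sqrt2-1$. With a constant $g$ in place of $w$, the
rows are $(2-g,0)$ and $(-g,1)$, which gives $\cR c(x)=1/2$.

\stm{Remark 3} Theorem 2 fails if limit values are defined by pointwise
convergence. Call a {\it $p$-pair} two states with exponential holding times of
means $1$ and $2$, between which the process switches with probability $p$ at
each jump. Starting from the uniform distribution, the expected fraction of
$[0,t]$ spent in the slower state is $\varphi(pt)$, where
$$\varphi(s)=\frac23-\frac{1-e^{-3s/2}}{9s}.$$
This function increases strictly from $1/2$ to $2/3$.

At an initial state $x$, with holding time $1$, the controller chooses an integer
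$i\ge3$. The next state is uniformly distributed on the union of a $(1/i!)$-pair
and a $(2/i!)$-pair, and there are no further decisions. This distribution is
invariant for the embedded chain. Hence the optimal ratio averages converge at
every state, for every bounded cost.

Now charge $2$ in the slower state of the first pair, $-2$ in that of the second
pair, and nothing elsewhere. The optimal time average from $x$ is
$$\tfrac12\inf_{i\ge3}\big(\varphi(t/i!)-\varphi(2t/i!)\big)+O(1/t).$$
Its upper limit along $t=n!$ is negative, while it tends to $0$ along
$t=n!\sqrt n$.

\stm{Remark 4} When the value is not constant, existence does not transfer cost
by cost, which is why Theorem 2 involves a class of costs. Take an uncontrolled
model with $V\equiv1$ and deterministic holding times. Two states are absorbing,
with $(c,\tau)=(0,1)$ and $(2,2)$. State $i=1,2,\ldots$ has $(c,\tau)=(1,3/2)$. It
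moves to each absorbing state with probability $1/(2i)$ and otherwise stays put.
Then $J_n$ does not depend on $n$, so $\cR c$ exists. From state $i$ the time
average tends to $1/2$ as $t\to\infty$, but for fixed $t$ its limit as
$i\to\infty$ is at least $2/3$. The convergence is not uniform, and so $\cT c$
does not exist.

\end{document}
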